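# When is tempering a rescaling? Power posteriors and a converse to the Bayesian Wilks theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a regular model, raising the likelihood to a power rescales the posterior, and the posterior law of the deviance is nearly chi-square. Both facts follow from local asymptotic normality and the Bernstein–von Mises theorem. This paper proves the converse, for arbitrary parameter spaces and proper priors, without assuming smoothness or identification. We require that log-likelihood ratios be asymptotically jointly normal, that the posteriors concentrate where these ratios and their limiting means and variances are bounded, and that no direction of the likelihood be free of sampling noise. For iid data from the model, the first and third requirements follow from a Lindeberg condition. Suppose the tempered log-likelihood has asymptotically the same posterior law, up to location, at just two powers. Then, along subsequences, there is a nonrandom finite-dimensional reparameterization in which the log-likelihood is asymptotically quadratic and the centered posterior converges weakly to a normal law. If no subsequence has such a limit, the distance between the two laws is bounded away from zero in probability. Under the same requirements, a gamma limit for the posterior deviance must be chi-square with integer degrees of freedom. With a locally flat prior and a tight normalized posterior, the rescaling of Li, Wang and Yu (2023) can be asymptotically exact only if the posterior's subsequential limits are normal.

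*JEL classification:* C11, C12

*Keywords:* Bernstein–von Mises theorem; Local asymptotic normality; Marginal likelihood; Power posteriors; Wilks phenomenon

## 1. Introduction

Bayes factors require marginal likelihoods, and widely used estimators of a marginal likelihood simulate from a whole ladder of power posteriors (Friel and Pettitt, 2008; Xie et al., 2011). Li, Wang and Yu (2023), henceforth LWY, replace the ladder with one posterior run. They prove a Bernstein–von Mises (BvM) theorem for power posteriors and deduce that the posterior at power $b$ is nearly the ordinary posterior stretched by $b^{-1/2}$. The stretched draws then serve as an importance sample.

Normality justifies this procedure, but the procedure never draws from a normal distribution. LWY compare it with the bootstrap for this reason (their Remark 3.1). Two questions follow. Does the rescaling remain asymptotically exact when the posterior is not normal? And can one tell from the output whether the normal approximation holds?

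For a single likelihood function, normality is far from necessary. Every density proportional to $\exp\{-Q(\theta-c)\}$ with $Q$ homogeneous is rescaled exactly by tempering, and its log-likelihood has an exact gamma law. We show that Gaussian sampling noise removes this freedom.

Our three assumptions are asymptotic joint normality of log-likelihood ratios, posterior concentration, and the absence of noise-free directions. They allow nonsmooth and unidentified models, misspecification and dependence, and they do not imply posterior normality. Under them we prove the following results, in which limits are weak and are taken along subsequences.

1. **Two powers decide normality (Theorem 4.1).** Compare the posterior laws of the tempered log-likelihood at two fixed powers. Either they agree asymptotically up to location, and the model is locally asymptotically normal (LAN) with a normal posterior in some nonrandom finite-dimensional parameterization. Or their distance has an almost surely positive limit, and no such parameterization exists.
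2. **The Bayesian Wilks theorem has a converse (Theorem 4.2).** A gamma limit for the posterior deviance implies LAN and BvM, and forces integer degrees of freedom. The frequentist Wilks theorem has no such converse (Section 5.2).
3. **Rescaling requires normality (Theorem 4.3).** With a locally flat prior and a tight normalized posterior, asymptotic exactness of the LWY proposal at one power implies posterior normality in the analyst's own coordinates.
4. **The comparison controls undetected noncoverage (Theorem 4.4).** For correctly specified iid models whose prior charges small neighborhoods of the truth, the probability of passing the comparison while a slightly enlarged credible set misses the truth is asymptotically at most the nominal level.

The hypothesis of the first result concerns only a scalar that every sampler records. The dimension, the parameterization and the quadratic expansion are all conclusions.

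Section 2 reviews earlier work, and Section 3 introduces the criterion. Section 4 states the assumptions and theorems, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendix.

We write $d_{BL}$ for the bounded Lipschitz distance. For laws $P,Q$ on a Euclidean space, $d_*(P,Q)$ is the infimum of $d_{BL}(P,Q')$ over translates $Q'$ of $Q$. It is weakly continuous, and it vanishes exactly when $P$ is a translate of $Q$. Probability statements "under" a posterior refer to drawing first the data and then the parameter. Lebesgue measure on $\mathbb R^0$ is a unit mass, and a gamma law of shape zero is the point mass $\delta_0$.

## 2. Review of rescaling and the posterior deviance

For each $n$, let $\Theta_n$ be a measurable space with a proper prior $\Pi_n$, and let $p(\mathbf y|\theta)$ be a jointly measurable likelihood. The model, the prior and the true distribution may all change with $n$. Put

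$$L_n(\theta)=\ln p(\mathbf y|\theta)-\ln p^0(\mathbf y),$$

where $p^0(\mathbf y)>0$ does not depend on $\theta$. The usual choice is the likelihood at a true or pseudo-true value. For $\beta>0$ define

$$Z_n(\beta)=\int e^{\beta L_n}\,d\Pi_n,\qquad \pi_{n,\beta}(d\theta)=\frac{e^{\beta L_n(\theta)}\,\Pi_n(d\theta)}{Z_n(\beta)}.$$

The power marginal likelihood is $m(\mathbf y|\beta)=p^0(\mathbf y)^\beta Z_n(\beta)$.

### 2.1. Rescaling

When $\Theta_n=\mathbb R^q$, LWY approximate $\pi_{n,b}$ by the image of $\pi_{n,1}$ under

$$T_n\theta=\bar\theta_n+b^{-1/2}(\theta-\bar\theta_n),\tag{1}$$

where $\bar\theta_n$ is the posterior mean. Their BvM theorem assumes a three times differentiable likelihood, identification and nonsingular information. Related theorems cover fixed powers under LAN (Avella Medina et al., 2022), data-driven powers (Ray et al., 2026), and nonsmooth log-concave posteriors (Brunel, 2026).

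### 2.2. The posterior deviance

In regular models, the posterior law of $2(\max L_n-L_n)$ tends to $\chi^2_q$ (Bickel and Ghosh, 1990). This is the Bayesian Wilks theorem. Raftery et al. (2007) base marginal likelihood estimates on a shifted gamma approximation to this law.

Fan et al. (2000) show that gamma laws arise from fan-shaped likelihood contours and do not need a normal estimator. Chen et al. (2018) obtain chi-square limits under partial identification by assuming a local quadratic reparameterization. They also obtain gamma limits of general shape, with applications to parameter-dependent support.

### 2.3. Discussion

These results pass from the shape of the likelihood to the behavior of the posterior. Three lines of work go in the other direction.

First, Ghosal et al. (1995) give a necessary and sufficient condition for a centered posterior to converge to a fixed limit. They work in the Euclidean setting of Ibragimov and Has'minskii, and their condition concerns the limiting likelihood ratio process. Second, Daniels (1980) and Blæsild and Jensen (1985) identify the one-dimensional exponential families with an exact renormalized saddlepoint approximation. Lemma A.2 below is a rigidity statement of a related kind. Third, Giné and Zinn (1989) and Mammen (1992) show, for means and linear functionals, that the bootstrap works only under asymptotic normality. Theorem 4.3 is the analogue for (1).

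We know of no earlier theorem that derives a finite-dimensional quadratic expansion from the posterior law of the log-likelihood.

## 3. A new criterion

### 3.1. Comparing two powers

Fix $0<a<b$ and define

$$D_n=d_*\big(\text{law of }aL_n\text{ under }\pi_{n,a},\ \text{law of }bL_n\text{ under }\pi_{n,b}\big).\tag{2}$$

This statistic depends neither on $p^0$ nor on the parameterization. In a regular model, both laws are close to translates of $-\chi^2_q/2$. For $a=1$ and $b=2$, it can be estimated from one run.

**Two-power algorithm**

1. Draw $\theta_{(1)},\dots,\theta_{(N)}$ from the posterior and record $l_j=\ln p(\mathbf y|\theta_{(j)})$.
2. Form the law that gives equal weights to the points $l_j$.
3. Form the law that gives weights proportional to $e^{l_j}$ to the points $2l_j$.
4. Report the distance $d_*$ between these laws.

For fixed data with $Z_n(2)<\infty$ and stationary ergodic draws, the output tends to $D_n$ almost surely as $N\to\infty$. No further likelihood evaluations are needed.

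### 3.2. Why the comparison is informative

Suppose for a moment that $L_n(\theta)=g(\theta)+t'x(\theta)$, with $t$ a normal vector. If (2) vanishes on a set of $t$ of positive probability, analytic continuation gives a functional equation for $Z_n$ at all complex $t$. Comparing complex with real arguments then constrains the maximized log-likelihood $h(t)$: along any line through the origin, its difference quotient has nonnegative imaginary part in the upper half-plane. An entire function with this property is affine, so $h$ is quadratic. Normality follows from there.

The half-plane property is the one that describes operator convex functions in Löwner's theory (Bhatia, 1997, Chapter V). The remaining work is to show that a general model reduces to this finite-dimensional form.

## 4. Asymptotic properties

### 4.1. Assumptions

Let $g_n:\Theta_n\to\mathbb R$ and $\psi_n:\Theta_n\to\mathcal H_n$ be nonrandom measurable maps, where $\mathcal H_n$ is a separable Hilbert space. Put

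$$B_n(M)=\{\theta:\ |g_n(\theta)|\le M,\ \|\psi_n(\theta)\|^2\le M\}.$$

Let $\mathcal B\subset(0,\infty)$ be a nonempty set of powers.

**Assumption 1.** For all $r$ and $M$ and every continuous compactly supported $f$ on $\mathbb R^r$,

$$\sup_{\theta_1,\dots,\theta_r\in B_n(M)}\big|Ef\big(L_n(\theta_1),\dots,L_n(\theta_r)\big)-Ef(X)\big|\to0 .$$

Here $X$ is normal with means $g_n(\theta_i)$ and covariances $\langle\psi_n(\theta_i),\psi_n(\theta_j)\rangle$. We set $f=0$ when an argument is $-\infty$.

**Assumption 2.** For each $\beta\in\mathcal B$, we have $P(0<Z_n(\beta)<\infty)\to1$, and $|L_n|+|g_n|+\|\psi_n\|=O_p(1)$ under $\pi_{n,\beta}$.

**Assumption 3.** For all $M,\varepsilon>0$ there is $\delta>0$ such that, for large $n$ and all $\theta,\theta'\in B_n(M)$,

$$\|\psi_n(\theta)-\psi_n(\theta')\|\le\delta\quad\Longrightarrow\quad|g_n(\theta)-g_n(\theta')|\le\varepsilon .$$

**Remark 4.1.** Assumption 1 is a central limit theorem at finitely many parameter values. It places no restriction on the shape of $g_n$ or the rank of $\psi_n$, and it involves no equicontinuity. Assumption 2 is posterior concentration. Assumption 3 says that parameter values with the same sampling noise have the same mean log-likelihood.

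**Remark 4.2.** Misspecification and dependence are allowed. For example, let $\mathbf y\sim N(\mu,\Omega_n)$ be fitted by $N(f(\theta),I_n)$, with $f$ arbitrary. Take $p^0$ to be the $N(\mu,I_n)$ density. Assumption 1 then holds exactly, with $g_n=-\|f-\mu\|^2/2$ and $\psi_n=\Omega_n^{1/2}(f-\mu)$. Assumption 3 holds if the eigenvalues of $\Omega_n$ are bounded away from zero.

For correctly specified iid models, the assumptions have simple sufficient conditions. Let each observation have density $p_\theta$ on a standard Borel space, and let $p_0=p_{\theta_n^0}$ be the true density. Take $p^0(\mathbf y)=p(\mathbf y|\theta_n^0)$ and

$$\psi_n(\theta)=2\sqrt n\,(\sqrt{p_\theta}-\sqrt{p_0})\in L^2,\qquad g_n=-\tfrac12\|\psi_n\|^2 .$$

**Proposition 4.1.** *Suppose that, for all $M,\varepsilon>0$, the Lindeberg condition*

$$\sup_{\|\psi_n(\theta)\|\le M}\ n\int(\sqrt{p_\theta}-\sqrt{p_0})^2\,1\{|\sqrt{p_\theta}-\sqrt{p_0}|>\varepsilon\sqrt{p_0}\}\to0\tag{3}$$

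*holds. Then:*

*(i) Assumptions 1 and 3 hold.*

*(ii) Assumption 2 holds at $\beta\in(0,1]$ if $P(Z_n(\beta)>0)\to1$ and $\|\psi_n\|=O_p(1)$ under $\pi_{n,\beta}$.*

*(iii) Assumption 2 holds at every $\beta\in(0,1)$ if, for some $C$ and all $n$ and $r\ge1$,*

$$0<\Pi_n(\|\psi_n\|\le r)\le e^{Cr}\,\Pi_n(\|\psi_n\|\le1).$$

The condition in (ii) is posterior contraction at rate $n^{-1/2}$ in Hellinger distance; see Ghosal et al. (2000). For powers below one, only (3) and the bound on prior growth are needed.

### 4.2. The converse theorems

**Definition 4.1.** The model has a *normal limit of dimension* $k\ge0$ along a subsequence if there exist

- nonrandom measurable maps $\phi_n:\Theta_n\to\mathbb R^k$ and constants $\gamma_n$, and
- functions of the data $c_n\in\mathbb R$ and $\Delta_n\in\mathbb R^k$, with $\Delta_n\xrightarrow{d}N(0,\Sigma)$ and $\Sigma$ positive definite,

such that the remainder $r_n$ in

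$$L_n(\theta)=c_n-\tfrac12\|\phi_n(\theta)-\Delta_n\|^2+r_n(\theta)$$

and the power posteriors satisfy the following.

(N1) For all large $M$ and all $\varepsilon>0$, $\Pi_n\big(|r_n|>\varepsilon\mid B_n(M)\big)\xrightarrow{p}0$.

(N2) For each $\beta\in\mathcal B$, the law of $\big(\sqrt\beta(\phi_n-\Delta_n),\,r_n\big)$ under $\pi_{n,\beta}$ converges weakly, in probability, to $N(0,I_k)\otimes\delta_0$.

(N3) For each $\beta\in\mathcal B$, $\ln Z_n(\beta)=\gamma_n+\beta c_n-\frac k2\ln\beta+o_p(1)$.

Thus (N1) is LAN in prior measure, (N2) is the BvM theorem for power posteriors, and (N3) is the Laplace form of the power marginal likelihood.

**Theorem 4.1.** *Suppose Assumptions 1–3 hold and $a,b\in\mathcal B$. Every subsequence has a further subsequence along which exactly one of the following holds.*

*(I) $D_n\xrightarrow{p}0$, and the model has a normal limit.*

*(II) $D_n\xrightarrow{d}D$ with $P(D>0)=1$, and no further subsequence has a normal limit.*

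*In particular, $D_n\xrightarrow{p}0$ if and only if every subsequence has a further subsequence with a normal limit.*

**Remark 4.3.** There is no intermediate case in which a nonnormal model passes the comparison for a fixed fraction of data sets. If no subsequence has a normal limit, then $P(D_n\le\delta_n)\to0$ for every $\delta_n\to0$. Data cloning also uses several powers, in order to diagnose estimability (Lele et al., 2010). Here two fixed powers are enough.

**Theorem 4.2.** *Suppose Assumptions 1–3 hold, and that one of the following holds for a constant $\lambda\ge0$.*

*(i) We have $1\in\mathcal B$, and for some random $c_n^*$ the posterior law of $c_n^*-L_n$ converges weakly, in probability, to the gamma law with shape $\lambda$ and scale one.*

*(ii) The set $\mathcal B$ contains an open interval, and there are random $A_n,A_n'$ such that, for each $\beta$ in that interval,*

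$$\ln m(\mathbf y|\beta)=A_n+\beta A_n'-\lambda\ln\beta+o_p(1).$$

*Then $2\lambda$ is an integer, and every subsequence has a further subsequence with a normal limit of dimension $2\lambda$.*

### 4.3. Rescaling and coverage

The maps $\phi_n$ need not be linear in the analyst's parameter. Exactness of (1) gives normality of that parameter itself.

**Theorem 4.3.** *Let $\Theta_n=\mathbb R^q$. Suppose Assumptions 1–3 hold with $1,b\in\mathcal B$ and $b\ne1$, and that:*

*(i) the prior has a density $p_n$ such that, for some constants $\gamma_n'$, $\ln p_n(\theta)-\gamma_n'=o_p(1)$ under both $\pi_{n,1}$ and $\pi_{n,b}$;*

*(ii) $u_n$ is a nonrandom affine map of $\mathbb R^q$, such as $\sqrt n(\theta-\theta_n^0)$, with $u_n=O_p(1)$ under $\pi_{n,1}$.*

*Let $\bar\theta_n$ in (1) be any statistic. Let $V_n$ be the total variation distance between $\pi_{n,b}$ and the image of $\pi_{n,1}$ under $T_n$.*

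*If $\limsup_nP(V_n\le\delta_n)>0$ for some $\delta_n\to0$, then along a subsequence the model has a normal limit and*

$$u_n=u_0+G\phi_n+o_p(1)\quad\text{under }\pi_{n,1},$$

*for a constant vector $u_0$ and a constant matrix $G$. The posterior law of $u_n-u_0-G\Delta_n$ then converges weakly, in probability, to $N(0,GG')$. If $V_n\xrightarrow{p}0$, every subsequence has such a further subsequence.*

**Remark 4.4.** Theorem 4.3 concerns exactness of the proposal. With a nonnormal posterior, importance weights may still correct the proposal as the number of draws grows.

The last result concerns the set built from a posterior quantile of the likelihood, as in Procedure 1 of Chen et al. (2018). Fix $\alpha\in(0,1)$ and an arbitrarily small $\epsilon>0$. Let $\zeta_n$ be the $\alpha$-quantile of $L_n$ under $\pi_{n,1}$, and put $\mathcal C_n=\{\theta:L_n(\theta)\ge\zeta_n-\epsilon\}$.

**Theorem 4.4.** *In the correctly specified iid setting, suppose (3) holds and Assumption 2 holds with $1,a,b\in\mathcal B$. Suppose also that, for all $\delta,M>0$,*

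$$\liminf_n\frac{\Pi_n(\|\psi_n\|\le\delta)}{\Pi_n(\|\psi_n\|\le M)}>0 .$$

*Then, for every $\delta_n\to0$,*

$$\limsup_n P\big(D_n\le\delta_n\ \text{ and }\ \theta_n^0\notin\mathcal C_n\big)\le\alpha .$$

No quadratic expansion is assumed here, and $\theta_n^0$ may drift toward a boundary or a point where identification fails.

## 5. Examples

### 5.1. Singular mean functions

Let $y_i\sim N(f(\theta),1)$ with true mean zero. Then $L_n=\phi\Delta-\phi^2/2$, where $\phi=\sqrt nf(\theta)$ and $\Delta=\sqrt n\,\bar y$. Assumptions 1–3 hold at all powers in both of the following cases.

First take $f=\theta_1\theta_2$, with a uniform prior on $[-1,1]^2$. The prior density of $\phi$ is proportional to $\frac12\ln n-\ln|\phi|$, which is asymptotically flat. Case (I) holds with $k=1$, although there are two parameters and the information matrix vanishes at the origin.

Next take $f=\theta^3$, with a uniform prior on $[-1,1]$. The limiting power marginal likelihood is proportional to

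$$e^{\beta\Delta^2/2}\int|\phi|^{-2/3}e^{-\beta(\phi-\Delta)^2/2}\,d\phi .$$

For $\Delta\ne0$, the integral has order $\beta^{-1/2}$ as $\beta\to\infty$ and order $\beta^{-1/6}$ as $\beta\to0$. Equation (A.1) below would force these exponents to agree, so case (II) holds.

### 5.2. A structural break

Let $y_i=\tau_n1\{i\le n\theta\}+e_i$ with standard normal errors, a uniform prior on $[0,1]$ and true value $\theta=0$. Suppose $\tau_n$ is known, $\tau_n\to0$ and $n\tau_n^2\to\infty$. Then $L_n(\theta)=W(v)-v/2$, where $v=\tau_n^2\lfloor n\theta\rfloor$ and $W$ is a Brownian motion. Assumptions 1–3 hold at all powers.

The supremum of $W(v)-v/2$ is a unit exponential variable. Hence the likelihood ratio statistic tends to $\chi_2^2$, exactly as in a regular model with two parameters.

However, (N1) would place any $k+1$ increments of $L_n$, at prior-drawn points, near a $k$-dimensional affine space that does not depend on the data. Brownian increments do not behave this way, so case (II) holds. A chi-square sampling law therefore does not imply LAN, whereas a chi-square posterior law does.

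### 5.3. The roles of Assumptions 1 and 3

For observations uniform on $(0,\theta)$ and a continuous positive prior density, $\beta L_n$ is asymptotically a constant minus a unit exponential variable under $\pi_{n,\beta}$. So $D_n\to0$, although the posterior limit is exponential. Here Assumption 1 fails.

Now model one series as $N(\theta_1,1)$ and a second as $N(\theta_2^2,1)$, with a uniform prior on $[-1,1]^2$. Let the first series be standard normal and the second identically zero. Then

$$L_n=\sqrt n\,\theta_1\Delta-n\theta_1^2/2-n\theta_2^4/2,\qquad\Delta\sim N(0,1).$$

Assumptions 1 and 2 hold, and the posterior law of $\max L_n-L_n$ tends to a gamma law of shape $3/4$. Assumption 3 fails because $\theta_2$ carries no noise. The extra factor resembles the gamma components of Bochkina and Green (2014).

## 6. Concluding remarks

Under Assumptions 1–3, a gamma posterior deviance and the invariance of its law under tempering each imply LAN and BvM, along subsequences and after reparameterization. A method whose asymptotic exactness rests on either property is therefore no more general than the normal approximation in that parameterization. In return, the log-likelihood values from one run carry enough information to check that approximation asymptotically.

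The results have limits. Subsequences are needed because the model may change with $n$. Weak convergence cannot be replaced by total variation, since a prior on a fine grid passes the comparison. We give no rate, and hence no finite-sample cutoff for $D_n$. Poisson-type limits and growing effective dimension are not covered.

## Appendix A

### A.1. Proof of Proposition 4.1

(i) Assumption 3 is immediate. For Assumption 1 we use Le Cam's expansion. It suffices to treat sequences $\theta_{n1},\dots,\theta_{nr}\in B_n(M)$ along which the inner products of the $\psi_n(\theta_{nj})$ converge.

Put $X_i(\theta)=2\{\sqrt{p_\theta(y_i)/p_0(y_i)}-1\}$. Then

$$nEX_i(\theta)=-\tfrac14\|\psi_n(\theta)\|^2,\qquad nEX_i(\theta)X_i(\theta')=\langle\psi_n(\theta),\psi_n(\theta')\rangle+o(1).$$

The $o(1)$ term comes from the set $\{p_0=0\}$ and is controlled by (3). Condition (3) also gives $\max_i|X_i|=o_p(1)$ and $\sum_iX_i^2=\|\psi_n\|^2+o_p(1)$. Hence

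$$L_n=2\sum_i\ln(1+X_i/2)=\sum_i(X_i-EX_i)-\tfrac12\|\psi_n\|^2+o_p(1),$$

and the Lindeberg–Feller theorem applies.

We record a consequence of Assumption 1 alone. Given $M$ and $\eta>0$, there is $C$ such that $P(L_n(\theta)<-C)\le\eta/2$ on $B_n(M)$ for large $n$. By Fubini's theorem and Markov's inequality,

$$P\Big(Z_n(\beta)\ge\tfrac12e^{-\beta C}\,\Pi_n(B_n(M))\Big)\ge1-\eta .\tag{4}$$

(ii) We have $Ee^{L_n(\theta)}\le1$, while the approximating normal variable $X$ has $Ee^X=1$. Apply Assumption 1 to truncations of the exponential function. This gives

$$\lim_{K\to\infty}\limsup_n\sup_{\theta\in B_n(M)}E\,e^{\beta L_n(\theta)}1\{|L_n(\theta)|>K\}=0 .$$

Together with (4), this shows that $\pi_{n,\beta}(B_n(M)\cap\{|L_n|>K\})\to0$ in probability, as $n\to\infty$ and then $K\to\infty$. The claim follows.

(iii) We have $Ee^{L_n/2}=(1-\|\psi_n\|^2/8n)^n$. Hölder's inequality therefore gives

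$$Ee^{\beta L_n}\le\exp\{-\min(\beta,1-\beta)\|\psi_n\|^2/4\}.$$

Sum over the shells $j<\|\psi_n\|\le j+1$. The ratio of $E\int_{\|\psi_n\|>K}e^{\beta L_n}d\Pi_n$ to $\Pi_n(\|\psi_n\|\le1)$ then tends to zero as $K\to\infty$, uniformly in $n$. Now use (4) with $M=1$, and then (ii). ∎

### A.2. Three lemmas

The first lemma extracts a limit without any compactness assumption on the model. The form of the limit is that of the Dovbysh and Sudakov (1982) representation of exchangeable Gram matrices.

Let $U$ be a compact metric space and $u_n:\Theta_n\to U$ a nonrandom measurable map. Outside the proof of Theorem 4.3, $U$ is a single point. Give

$$\mathcal E=\Big\{\xi=(g,s,x,u)\in\mathbb R\times[0,\infty)\times\mathbb R^{\mathbb N}\times U:\ \sum_jx_j^2\le s\Big\}$$

the product topology. The sets $\mathcal E_M=\{|g|\le M,\ s\le M\}$ are compact, and $\mathcal E$ is locally compact, separable and metrizable.

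Let $\omega_1,\omega_2,\dots$ be independent standard normal variables, and put $W(x)=\sum_j\omega_jx_j$. For a Radon measure $\nu$ on $\mathcal E$, this series almost surely converges $\nu$-a.e. Define a random measure on $\mathcal E\times\mathbb R$ by

$$\Lambda(d\xi,d\ell)=\nu(d\xi)\,N\big(g+W(x),\ s-\|x\|^2\big)(d\ell).$$

Put $F(\beta)=\int e^{\beta\ell}d\Lambda$, and $\mu^\beta=e^{\beta\ell}\Lambda/F(\beta)$ when $F(\beta)$ is finite.

**Lemma A.1.** *Under Assumptions 1 and 2, every subsequence has a further subsequence along which there are constants $\kappa_n>0$, orthonormal sequences $(e_{nj})_j$ and a nonzero Radon measure $\nu$ with the following properties. Put*

$$\xi_n=\big(g_n,\ \|\psi_n\|^2,\ (\langle\psi_n,e_{nj}\rangle)_j,\ u_n\big).$$

*(i) The image $\nu_n$ of $\Pi_n/\kappa_n$ under $\xi_n$ tends vaguely to $\nu$.*

*(ii) For each $\beta\in\mathcal B$, $0<F(\beta)<\infty$ almost surely.*

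*(iii) Let $\Lambda_n$ and $\mu_n^\beta$ be the images of $\Pi_n/\kappa_n$ and $\pi_{n,\beta}$ under $(\xi_n,L_n)$, restricted to finite $L_n$. Jointly for finitely many $\beta\in\mathcal B$,*

$$\big(\Lambda_n,\ Z_n(\beta)/\kappa_n,\ \mu_n^\beta\big)\xrightarrow{d}\big(\Lambda,\ F(\beta),\ \mu^\beta\big),$$

*with the vague topology in the first coordinate and the weak topology in the last.*

*Proof.* **Step 1: normalization.** Fix $\beta_0\in\mathcal B$. By Assumption 2 there is $M_0$ such that, for large $n$ and with probability at least $3/4$, the set $B_n(M_0)\cap\{|L_n|\le M_0\}$ has $\pi_{n,\beta_0}$-mass at least $1/2$. Put $\kappa_n=\Pi_n(B_n(M_0))$. On that event, $0<Z_n(\beta_0)\le2e^{\beta_0M_0}\kappa_n$.

Comparing with (4) for $\eta=1/4$, and discarding finitely many $n$, we get

$$C_M:=\sup_n\Pi_n(B_n(M))/\kappa_n<\infty\quad\text{for every }M.$$

Write $\tilde\Pi_n=\Pi_n/\kappa_n$.

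**Step 2: coordinates.** Let $w_n=\sum_{M\ge1}2^{-M}(1+MC_M)^{-1}1_{B_n(M)}$. The positive operator $\int\psi_n\otimes\psi_n\,w_n\,d\tilde\Pi_n$ has trace at most one. Let $e_{nj}$ be orthonormal eigenvectors in decreasing order of eigenvalue, enlarging $\mathcal H_n$ if it is finite-dimensional.

The $j$th eigenvalue is at most $1/j$, so the squared eigenvalues beyond the $J$th sum to at most $1/J$. Since $w_n$ is bounded below on $B_n(M)$ uniformly in $n$,

$$\iint_{B_n(M)^2}\Big(\langle\psi_n(\theta),\psi_n(\theta')\rangle-\sum_{j\le J}\langle\psi_n(\theta),e_{nj}\rangle\langle\psi_n(\theta'),e_{nj}\rangle\Big)^2d\tilde\Pi_n\,d\tilde\Pi_n\le\frac{C_M'}J .\tag{5}$$

Because $\nu_n(\mathcal E_M)\le C_M$, a subsequence of $\nu_n$ converges vaguely. The limit $\nu$ satisfies $\nu(\mathcal E_{M_0})\ge1$.

**Step 3: convergence of $\Lambda_n$.** Let $f$ be continuous with compact support in $\mathcal E_M\times\mathbb R$. For an $r\times r$ covariance matrix $\Gamma$, put

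$$\Phi(\xi_1,\dots,\xi_r;\Gamma)=E\prod_{i\le r}f(\xi_i,g_i+N_i),\qquad N\sim N(0,\Gamma).$$

This function is uniformly continuous when the entries of $\Gamma$ are bounded by $M$.

The test functions $\prod_if(\xi_i,\cdot)$ form a compact family in the supremum norm, so Assumption 1 holds uniformly over them. Hence

$$E(\Lambda_nf)^r=\int\Phi\big(\xi_n(\theta_1),\dots,\xi_n(\theta_r);\Gamma_n\big)\,d\tilde\Pi_n^{\,r}+o(1),$$

where $\Gamma_n$ is the Gram matrix of the $\psi_n(\theta_i)$.

Let $\Gamma^J$ have diagonal entries $s_i$ and off-diagonal entries $\sum_{j\le J}x_{ij}x_{i'j}$. It is a covariance matrix. By (5), replacing $\Gamma_n$ with $\Gamma^J$ causes an error that tends to zero as $J\to\infty$, uniformly in $n$. The resulting integrand is continuous and compactly supported on $\mathcal E^r$. Letting $n\to\infty$ and then $J\to\infty$ gives

$$E(\Lambda_nf)^r\to\int\Phi(\xi_1,\dots,\xi_r;\Gamma^\infty)\,d\nu^r=E(\Lambda f)^r .$$

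These variables are uniformly bounded, so $\Lambda_nf\xrightarrow{d}\Lambda f$. Convergence for all such $f$ is equivalent to vague convergence in distribution (Kallenberg, 2002, Theorem 16.16).

**Step 4: tails.** Put $\mathcal M_n=e^{\beta\ell}\Lambda_n$ and $\mathcal M=e^{\beta\ell}\Lambda$. The total mass of $\mathcal M_n$ is $Z_n(\beta)/\kappa_n$. Choose continuous compactly supported $0\le\chi_K\uparrow1$, with $\chi_K=1$ on $\mathcal E_K\times[-K,K]$.

By Assumption 2, $\mathcal M_n(1-\chi_K)/\mathcal M_n(1)\to0$ in probability, as $n\to\infty$ and then $K\to\infty$. For fixed $K$, $\mathcal M_n\chi_K$ is bounded. Therefore $\mathcal M_n(1)=O_p(1)$, and $\mathcal M_n(1-\chi_K)\to0$ in the same iterated sense.

Apply Step 3 to $e^{\beta\ell}(\chi_{K'}-\chi_K)$ and let $K'\to\infty$. This shows that $\mathcal M(1-\chi_K)\xrightarrow{p}0$, so $F(\beta)<\infty$ almost surely. Also $F(\beta)>0$, since $\nu\ne0$.

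Finally, $\chi_K\mathcal M_n$ converges weakly in distribution to $\chi_K\mathcal M$, jointly with $\Lambda_n$ and over finitely many $\beta$. Removing the truncation and normalizing proves (iii). ∎

Fix $\rho>1$. We call a positive function $F$ on $(0,\infty)$ *self-similar* if it is finite and, for some real $h$ and $\lambda$,

$$F(\rho\beta)=\rho^{-\lambda}e^{(\rho-1)\beta h}F(\beta)\qquad\text{for all }\beta>0 .\tag{A.1}$$

Iteration gives $\rho^{-j}\ln F(\rho^j\beta)\to\beta h$. So if $F(\beta)=\int e^{\beta\ell}d\Lambda$, then $h$ is the essential supremum of $\ell$.

The second lemma is the core of the argument.

**Lemma A.2.** *Let $g$ and $x$ be measurable functions, with values in $\mathbb R$ and $\mathbb R^J$, on a space with a nonzero measure $\nu$. Put*

$$F(\beta,t)=\int e^{\beta(g+t'x)}\,d\nu .$$

*Suppose that, for some $\beta_0>0$, $F(\beta_0,t)<\infty$ for almost every $t$. Suppose also that $F(\cdot,t)$ is self-similar for $t$ in a set of positive Lebesgue measure.*

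*Then $F(\cdot,t)$ is self-similar for all $t$, with a common $\lambda$. There are an integer $k\le2\lambda$, constants $h_0$ and $l$, and a $J\times k$ matrix $A$ of rank $k$ such that, $\nu$-a.e.,*

$$x=l+Az,\qquad g=h_0-\tfrac12\|z\|^2-R,\qquad R\ge0 .$$

*The image of $\nu$ under $(z,R)$ is the product of Lebesgue measure on $\mathbb R^k$ and a measure $\eta$ on $[0,\infty)$.*

*Proof.* **Step 1: extension to all real $t$.** By Hölder's inequality, the set of $(\beta,v)$ with $\int e^{\beta g+v'x}d\nu<\infty$ is convex. It contains almost all of $\{\beta_0\}\times\mathbb R^J$, and hence all of it. It also contains a ray $\{(\beta,\beta t_0):\beta>0\}$. So it contains $(0,\infty)\times\mathbb R^J$.

It follows that $F$ is holomorphic for $\operatorname{Re}\beta>0$ and $t\in\mathbb C^J$, with

$$|F(\beta,t)|\le F\Big(\operatorname{Re}\beta,\ \frac{\operatorname{Re}(\beta t)}{\operatorname{Re}\beta}\Big).\tag{A.2}$$

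Self-similarity says that $\ln F(\rho\beta,t)-\ln F(\beta,t)$ is affine in $\beta$. Its second derivative in $\beta$ is real analytic in $(\beta,t)$ and vanishes on a set of positive measure, so it vanishes everywhere. Thus (A.1) holds for every real $t$, with real analytic $h(t)$ and $\lambda(t)$. Moreover, $h(t)=\operatorname{ess\,sup}(g+t'x)$ is convex.

**Step 2: a complex inequality.** Fix $t_*\in\mathbb R^J$ and put $f(\beta,w)=F(\beta,wt_*)$. The function

$$h_*(w)=\frac1{\rho-1}\Big\{\frac{\rho\,\partial_\beta f(\rho,w)}{f(\rho,w)}-\frac{\partial_\beta f(1,w)}{f(1,w)}\Big\}$$

is meromorphic on $\mathbb C$ and equals $h(wt_*)$ for real $w$. It is holomorphic on $\Omega=\{w:f(1,w)f(\rho,w)\ne0\}$. The set $\Omega$ contains $\mathbb R$ and has a discrete complement, so it is connected.

The identity

$$f(\rho\beta,w)\,f(1,w)=e^{(\rho-1)(\beta-1)h_*(w)}f(\beta,w)\,f(\rho,w)$$

holds for real arguments, and hence for $\operatorname{Re}\beta>0$ and $w\in\Omega$. Iterating it gives

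$$f(\rho^j\beta,w)=K(w)^j\,e^{(\rho^j-1)\beta h_*(w)}f(\beta,w),\qquad K(w)\ne0 .$$

Insert this in (A.2), take logarithms, divide by $\rho^j$ and let $j\to\infty$. Whenever $f(\beta,w)\ne0$, we obtain

$$\operatorname{Re}\{\beta h_*(w)\}\le(\operatorname{Re}\beta)\,h_*\Big(\frac{\operatorname{Re}(\beta w)}{\operatorname{Re}\beta}\Big).\tag{A.3}$$

For $w\in\Omega$, the zeros of $f(\cdot,w)$ are isolated. By continuity, (A.3) holds for all $\beta$ with $\operatorname{Re}\beta>0$.

**Step 3: $h$ is quadratic.** For $w\in\Omega$ with $\operatorname{Im}w>0$, take $\beta=i\bar w=i|w|^2/w$. Then $\operatorname{Re}\beta>0$ and $\operatorname{Re}(\beta w)=0$. Inequality (A.3) becomes

$$\operatorname{Im}\Psi(w)\ge0,\qquad\text{where }\Psi(w)=\frac{h_*(w)-h_*(0)}w .$$

Near a pole, a meromorphic function has negative imaginary part on an open set. So $\Psi$ has no pole in the upper half-plane. It is real and analytic on $\mathbb R$, so by reflection it is entire, with real Taylor coefficients $\Psi_j$.

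For $j\ge1$ and $r>0$,

$$\Psi_jr^j=\frac2\pi\int_0^\pi\operatorname{Im}\Psi(re^{i\vartheta})\sin(j\vartheta)\,d\vartheta .$$

Since $|\sin j\vartheta|\le j\sin\vartheta$ on $[0,\pi]$, we get $|\Psi_j|r^j\le j\Psi_1r$. Letting $r\to\infty$ shows that $\Psi_j=0$ for $j\ge2$.

Thus $h$ equals its second-order Taylor polynomial on every line through the origin. By convexity,

$$h(t)=h_0+l't+\tfrac12\|A't\|^2$$

for some matrix $A$ of full column rank $k$.

**Step 4: the form of $g$.** Outside one null set, $g+t'x\le h(t)$ for all rational $t$, and hence for all $t$. Taking $t$ in the kernel of $A'$ shows that $x=l+Az$ for some $z$. Optimizing over $t$ then gives $R:=h_0-g-\|z\|^2/2\ge0$.

With $v=A't$, which ranges over $\mathbb R^k$,

$$e^{-\beta h(t)}F(\beta,t)=H(\beta,v):=\int e^{-\beta\|z-v\|^2/2-\beta R}\,d\nu .$$

Equation (A.1) now reads $H(\rho\beta,v)=\rho^{-\lambda(v)}H(\beta,v)$.

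**Step 5: flatness.** For $\varepsilon>0$,

$$\|z-v\|^2\le(1+\varepsilon)\|z-\tilde v\|^2+(1+\varepsilon^{-1})\|v-\tilde v\|^2 .$$

Use this inequality at the power $\rho^{-j}\beta$. With $C=\beta(1+\varepsilon^{-1})\|v-\tilde v\|^2/2$, it gives

$$\rho^{j\lambda(v)}H(\beta,v)\ge e^{-C\rho^{-j}}\rho^{j\lambda(\tilde v)}H\big((1+\varepsilon)\beta,\tilde v\big).$$

Letting $j\to\infty$ gives $\lambda(v)\ge\lambda(\tilde v)$, so $\lambda$ is constant by symmetry. Cancel $\rho^{j\lambda}$, let $j\to\infty$, and then let $\varepsilon\to0$. This gives $H(\beta,v)\ge H(\beta,\tilde v)$, so $H(\beta,v)=H(\beta)$ does not depend on $v$. Equivalently,

$$\int e^{\beta v'z}\,e^{-\beta\|z\|^2/2-\beta R}\,d\nu=H(\beta)\,e^{\beta\|v\|^2/2}.$$

The right side is a multiple of a normal moment generating function. Hence, for bounded Borel sets $S$,

$$\int1_S(z)\,e^{-\beta R}\,d\nu=C(\beta)\operatorname{Leb}(S),\qquad C(\beta)=H(\beta)(\beta/2\pi)^{k/2}.$$

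Uniqueness of Laplace transforms gives the product form. Finally, $R\ge0$ implies $1\ge C(\rho)/C(1)=\rho^{k/2-\lambda}$, so $k\le2\lambda$. ∎

**Lemma A.3.** *Suppose Assumptions 1–3 hold. Work along the subsequence of Lemma A.1, and suppose $F$ is self-similar with positive probability. Then there are $k\ge0$ and a map $z:\mathcal E\to\mathbb R^k$, affine in finitely many $x_j$, such that:*

*(i) $\nu$-a.e., $s=\|x\|^2$ and $x$ is an injective affine function of $z$;*

*(ii) the image of $\nu$ under $z$ is a positive multiple of Lebesgue measure;*

*(iii) almost surely, $\ell=c-\|z-\Delta\|^2/2$ holds $\Lambda$-a.e., where $c$ is random and $\Delta$ is centered normal with nonsingular covariance.*

*Moreover, the model has a normal limit of dimension $k$.*

*Proof.* **Step 1: no residual variance.** On the event of self-similarity, $\ell$ is essentially bounded above. By the definition of $\Lambda$, this requires $s=\|x\|^2$ $\nu$-a.e. Since $\nu$ is nonrandom, $\ell=g+W(x)$ holds $\Lambda$-a.e. with probability one.

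**Step 2: finite dimension.** Choose $\lambda_0$ such that, with positive probability, $F$ is self-similar with $\lambda\le\lambda_0$. Fix $J$ and regard $t=(\omega_1,\dots,\omega_J)$ as a variable. By Fubini's theorem, some value of $(\omega_j)_{j>J}$ makes the functions

$$g+\sum_{j>J}\omega_jx_j\qquad\text{and}\qquad(x_1,\dots,x_J)$$

satisfy the hypotheses of Lemma A.2, with $\lambda\le\lambda_0$.

Let $k_J$ be the dimension of the smallest affine space that contains $(x_1,\dots,x_J)$ $\nu$-a.e. Lemma A.2 gives $k_J\le2\lambda_0$ for every $J$. Since $k_J$ is nondecreasing, it equals some $k$ for all $J\ge J_0$.

Outside a null set, every $x_j$ is therefore a fixed affine function of $(x_1,\dots,x_{J_0})$. Choose $k+1$ points outside that null set whose projections are affinely independent. Then $x$ lies a.e. in their affine span, so

$$x=x^0+\sum_{i\le k}v_if_i\qquad\nu\text{-a.e.}$$

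Here $x^0$ is square summable, the sequences $f_i$ are orthonormal, and $v$ is affine in $(x_1,\dots,x_{J_0})$.

**Step 3: the quadratic form.** Now $\ell=W(x^0)+g+t'v$, where $t=(W(f_i))_i\sim N(0,I_k)$. A factor $e^{\beta W(x^0)}$ does not affect self-similarity. So Lemma A.2 applies to the nonrandom functions $(g,v)$, and its matrix $A$ is invertible. This proves (i), and gives

$$\ell=c-\tfrac12\|z-\Delta\|^2-R,\qquad\Delta=A't .$$

The image of $\nu$ under $(z,R)$ is $\operatorname{Leb}\otimes\eta$.

**Step 4: $R$ is constant.** The relations in (i) define a closed subset of $\mathcal E$, so they hold on the support of $\nu$. Suppose $\eta$ has two support points. Since $U$ is compact, the support of $\nu$ then contains points $\xi,\xi'$ with the same $x$, with $s=s'=\|x\|^2$, and with $g\ne g'$.

By vague convergence there are $\theta_n,\theta_n'$ with $\xi_n(\theta_n)\to\xi$ and $\xi_n(\theta_n')\to\xi'$. Along either sequence, and for each $J$,

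$$\Big\|\psi_n-\sum_{j\le J}x_je_{nj}\Big\|^2\to\sum_{j>J}x_j^2 .$$

Therefore $\|\psi_n(\theta_n)-\psi_n(\theta_n')\|\to0$, which contradicts Assumption 3. So $R$ is constant. Absorbing it in $c$ proves (ii) and (iii).

**Step 5: return to finite $n$.** By (ii) and (iii), for a constant $C>0$,

$$z\sim N(\Delta,I_k/\beta)\ \text{ under }\mu^\beta,\qquad F(\beta)=C(2\pi/\beta)^{k/2}e^{\beta c}.\tag{A.4}$$

Put $\phi_n=z\circ\xi_n$ and fix $\beta_0\in\mathcal B$. Under $\pi_{n,\beta_0}$, let $\Delta_n$ be the coordinatewise median of $\phi_n$, and let $c_n$ be the median of $L_n+\|\phi_n-\Delta_n\|^2/2$.

These functionals are continuous at $\mu^{\beta_0}$, where the medians are unique. So $(\Delta_n,c_n)$ converges to $(\Delta,c)$ jointly with the quantities in Lemma A.1(iii). The continuous mapping theorem and (A.4) give (N2) and (N3), with $\gamma_n=\ln\{\kappa_nC(2\pi)^{k/2}\}$.

For (N1), let $M\ge M_0$, so that $\Pi_n(B_n(M))\ge\kappa_n$. Take a continuous compactly supported $\chi:\mathcal E\to[0,1]$ that equals one on $\mathcal E_M$, and put $\tau(r)=(1-|r|/\varepsilon)_+$. Then

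$$\Pi_n\big(|r_n|>\varepsilon\mid B_n(M)\big)\le\nu_n\chi-\int\chi(\xi)\,\tau\big(\ell-c_n+\tfrac12\|z-\Delta_n\|^2\big)\,d\Lambda_n .$$

The right side converges in distribution to $\nu\chi-\nu\chi=0$. ∎

### A.3. Proof of Theorem 4.1

Pass to the subsequence of Lemma A.1. Then $D_n\xrightarrow{d}D$, where $D$ is defined by (2) with $\ell$, $\mu^a$ and $\mu^b$.

On the event $\{D=0\}$, the law of $b\ell$ under $\mu^b$ equals that of $a\ell+c_0$ under $\mu^a$, for some $c_0$. Evaluate both moment generating functions at $\beta/a-1$. With $\rho=b/a$,

$$\frac{F(\rho\beta)}{F(b)}=e^{(\beta/a-1)c_0}\,\frac{F(\beta)}{F(a)}\qquad\text{for all }\beta>0,$$

where infinite values are allowed for the moment. It follows that $F(a\rho^j)<\infty$ for every integer $j$. By convexity, $F$ is finite on $(0,\infty)$, so it is self-similar.

If $P(D=0)>0$, Lemma A.3 gives a normal limit. Any normal limit implies $D_n\xrightarrow{p}0$, because by (N2) the law of $\beta(L_n-c_n)$ under $\pi_{n,\beta}$ tends to that of $-\chi_k^2/2$. This is case (I).

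If $P(D=0)=0$, the same implication rules out a normal limit along any further subsequence. This is case (II). ∎

### A.4. Proof of Theorem 4.2

Pass to the subsequence of Lemma A.1. We claim that, almost surely,

$$F(\beta)=Ke^{\beta c_0}\beta^{-\lambda}\quad\text{for all }\beta>0,\tag{A.5}$$

with random $K>0$ and $c_0$.

Under (i), continuity of $d_*$ shows that the law of $-\ell$ under $\mu^1$ is almost surely a translate of the gamma law. Its moment generating function gives (A.5).

Under (ii), all second divided differences of $\ln F(\beta)+\lambda\ln\beta$ at rational points of the interval vanish almost surely. By continuity, (A.5) holds on the interval. Both sides are Laplace transforms of measures, so it holds for all $\beta>0$.

Thus $F$ is self-similar, and Lemma A.3 applies. Comparing (A.4) with (A.5) gives $k=2\lambda$. ∎

### A.5. Proof of Theorem 4.3

Pass to a subsequence along which $P(V_n\le\delta_n)\ge p_*>0$. Apply Lemma A.1, taking $U$ to be the one-point compactification of $\mathbb R^q$. By condition (ii), $\mu^1$ gives no mass to $u=\infty$. Hence neither does $\nu$ or $\mu^b$, and the laws of $(u_n,L_n)$ converge as random laws on $\mathbb R^{q+1}$.

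**Step 1: a joint invariance.** Write $\pi_{n,\beta}(\theta)$ for densities, and put

$$w_n(\theta)=b^{-q/2}\,\pi_{n,b}(T_n\theta)/\pi_{n,1}(\theta).$$

Then $\int|w_n-1|\,d\pi_{n,1}\le2V_n$. Up to a term free of $\theta$,

$$\ln w_n(\theta)=bL_n(T_n\theta)-L_n(\theta)+\ln p_n(T_n\theta)-\ln p_n(\theta).$$

On $\{V_n\le\delta_n\}$, both $\ln w_n$ and the difference of log priors are $o_p(1)$ under $\pi_{n,1}$. For the latter, use condition (i) and the fact that the law of $T_n\theta$ is within $V_n$ of $\pi_{n,b}$. Also, $\sqrt b\,u_n(T_n\theta)-u_n(\theta)$ is free of $\theta$. Therefore

$$\tilde D_n=d_*\big(\text{law of }(u_n,L_n)\text{ under }\pi_{n,1},\ \text{law of }(\sqrt b\,u_n,bL_n)\text{ under }\pi_{n,b}\big)$$

satisfies $\tilde D_n1\{V_n\le\delta_n\}\xrightarrow{p}0$. Its limit $\tilde D$ has $P(\tilde D=0)\ge p_*$.

As in Section A.3, Lemma A.3 now applies with $\rho=\max(b,1/b)$. It remains to show that $u$ is $\nu$-a.e. affine in $z$.

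**Step 2: invariance at all scales.** Let $K(z,du)$ be the conditional law of $u$ given $z$ under $\nu$. Let $Q_{v,\beta}$ be the law under which $z\sim N(v,I_k/\beta)$ and $u\sim K(z,\cdot)$. Under $\mu^\beta$, the pair $(z,u)$ has law $Q_{\Delta,\beta}$. So, up to a null set, $\{\tilde D=0\}=\{\Delta\in\mathcal A\}$ for a closed set $\mathcal A$ of positive Lebesgue measure.

For $v\in\mathcal A$, let $\tau(v)$ be the translation in the $u$ coordinate. It is continuous in $v$. Tilt both joint laws by the exponential of $\beta-1$ times their last coordinate. This shows that $\sqrt b\,u$ under $Q_{v,b\beta}$ has the law of $u+\tau(v)$ under $Q_{v,\beta}$, for every $\beta>0$.

Put $\sigma(v)=\tau(v)/(\sqrt b-1)$. Then the law $P_v$ of $\sqrt\beta\,(u-\sigma(v))$ under $Q_{v,\beta}$ is the same for all $\beta\in\{\rho^j:j\in\mathbb Z\}$.

If $k=0$, then $Q_{v,\beta}$ does not depend on $\beta$, so $u$ is constant and we are done. Assume $k\ge1$. Letting $\beta\to\infty$ and using Lebesgue's differentiation theorem gives

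$$K(v,\cdot)=\delta_{\sigma(v)}\quad\text{for almost every }v\in\mathcal A .\tag{A.6}$$

**Step 3: differentiability.** We adapt the standard proof of Stepanov's theorem. Choose $N$ such that

$$\mathcal A_N=\{v\in\mathcal A:\ P_v(\|\cdot\|\le N)>3/4\}$$

has positive measure. For distinct $v,\tilde v\in\mathcal A_N$, choose $\beta=\rho^j$ with $\rho^{-1}<\beta\|v-\tilde v\|^2\le1$. The total variation distance between $Q_{v,\beta}$ and $Q_{\tilde v,\beta}$ is then at most $1/2$.

Under $Q_{v,\beta}$, the events $\|u-\sigma(v)\|\le N/\sqrt\beta$ and $\|u-\sigma(\tilde v)\|\le N/\sqrt\beta$ have probabilities above $3/4$ and $1/4$, respectively. So they intersect, and

$$\|\sigma(v)-\sigma(\tilde v)\|\le2N\sqrt\rho\,\|v-\tilde v\| .$$

Extend $\sigma$ from $\mathcal A_N$ to a Lipschitz function on $\mathbb R^k$. By Rademacher's theorem, almost every $v\in\mathcal A_N$ is a density point of $\mathcal A_N$ at which the extension has a derivative $G_v$. At such a point, $Q_{v,\beta}(z\in\mathcal A_N)\to1$ as $\beta\to\infty$. Hence (A.6) gives $P_v=N(0,G_vG_v')$.

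**Step 4: linearity.** Fix one such $v$ and write $G=G_v$. Under $Q_{v,1}$, the vector $u$ has all moments. So the mean of $u$ under $Q_{\tilde v,1}$ is a smooth function of $\tilde v$, with derivative $E_{v,1}[u(z-v)']$ at $v$.

By Step 3, this mean equals $\sigma(\tilde v)$ at $\tilde v=v$ and almost everywhere on $\mathcal A_N$. Since $v$ is a density point, the derivative equals $G$. Therefore

$$E_{v,1}\|u-\sigma(v)-G(z-v)\|^2=\operatorname{tr}GG'-2\operatorname{tr}GG'+\operatorname{tr}GG'=0 .$$

Thus $u=u_0+Gz$ $\nu$-a.e., with $u_0=\sigma(v)-Gv$. Lemma A.1(iii) and (N2) give the stated conclusions.

If $V_n\xrightarrow{p}0$, then $P(V_n\le\delta_n)\to1$ for some $\delta_n\to0$, so the argument applies to every subsequence. ∎

### A.6. Proof of Theorem 4.4

It suffices to prove the bound along the subsequences in the proof of Theorem 4.1. In case (II), $P(D_n\le\delta_n)\to0$.

In case (I), the condition on the prior gives $\nu(s\le\delta^2)>0$ for every $\delta>0$. The affine space carrying $x$ therefore contains the origin, and we may take $x^0=0$ in the proof of Lemma A.3. Since $g=-s/2$ $\nu$-a.e.,

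$$\ell=t'v-\tfrac12\|v\|^2,\qquad c=\operatorname{ess\,sup}\ell=\tfrac12\|t\|^2,\qquad t\sim N(0,I_k).$$

Let $\chi^2_{k,1-\alpha}$ be the $(1-\alpha)$-quantile of $\chi_k^2$, which is zero when $k=0$. By (N2), $\zeta_n=c_n-\chi^2_{k,1-\alpha}/2+o_p(1)$, and $c_n\xrightarrow{d}c$. Because $L_n(\theta_n^0)=0$,

$$\limsup_nP(\theta_n^0\notin\mathcal C_n)=\limsup_nP(\zeta_n>\epsilon)\le P\big(\chi_k^2\ge\chi^2_{k,1-\alpha}+2\epsilon\big)\le\alpha .\qquad∎$$

## References

Avella Medina, M., Montiel Olea, J.L., Rush, C., Velez, A., 2022. On the robustness to misspecification of α-posteriors and their variational approximations. J. Mach. Learn. Res. 23 (147), 1–51.

Bhatia, R., 1997. Matrix Analysis. Springer.

Bickel, P.J., Ghosh, J.K., 1990. A decomposition for the likelihood ratio statistic and the Bartlett correction: a Bayesian argument. Ann. Statist. 18, 1070–1090.

Blæsild, P., Jensen, J.L., 1985. Saddlepoint formulas for reproductive exponential models. Scand. J. Stat. 12, 193–202.

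Bochkina, N.A., Green, P.J., 2014. The Bernstein–von Mises theorem and nonregular models. Ann. Statist. 42, 1850–1878.

Brunel, V.-E., 2026. Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

Chen, X., Christensen, T.M., Tamer, E., 2018. Monte Carlo confidence sets for identified sets. Econometrica 86, 1965–2018.

Daniels, H.E., 1980. Exact saddlepoint approximations. Biometrika 67, 59–63.

Dovbysh, L.N., Sudakov, V.N., 1982. Gram–de Finetti matrices. Zap. Nauchn. Sem. LOMI 119, 77–86.

Fan, J., Hung, H.-N., Wong, W.-H., 2000. Geometric understanding of likelihood ratio statistics. J. Amer. Statist. Assoc. 95, 836–841.

Friel, N., Pettitt, A.N., 2008. Marginal likelihood estimation via power posteriors. J. R. Stat. Soc. Ser. B 70, 589–607.

Ghosal, S., Ghosh, J.K., Samanta, T., 1995. On convergence of posterior distributions. Ann. Statist. 23, 2145–2152.

Ghosal, S., Ghosh, J.K., van der Vaart, A.W., 2000. Convergence rates of posterior distributions. Ann. Statist. 28, 500–531.

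Giné, E., Zinn, J., 1989. Necessary conditions for the bootstrap of the mean. Ann. Statist. 17, 684–691.

Kallenberg, O., 2002. Foundations of Modern Probability, second ed. Springer.

Lele, S.R., Nadeem, K., Schmuland, B., 2010. Estimability and likelihood inference for generalized linear mixed models using data cloning. J. Amer. Statist. Assoc. 105, 1617–1625.

Li, Y., Wang, N., Yu, J., 2023. Improved marginal likelihood estimation via power posteriors and importance sampling. J. Econometrics 234, 28–52.

Mammen, E., 1992. Bootstrap, wild bootstrap, and asymptotic normality. Probab. Theory Related Fields 93, 439–455.

Raftery, A.E., Newton, M.A., Satagopan, J.M., Krivitsky, P.N., 2007. Estimating the integrated likelihood via posterior simulation using the harmonic mean identity. In: Bayesian Statistics 8. Oxford University Press.

Ray, R., Avella Medina, M., Rush, C., 2026. Statistical guarantees for data-driven posterior tempering. arXiv:2601.09122.

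Xie, W., Lewis, P.O., Fan, Y., Kuo, L., Chen, M.H., 2011. Improving marginal likelihood estimation for Bayesian phylogenetic model selection. Syst. Biol. 60, 150–160.
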